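\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fn}{\mathfrak{n}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Auxiliary Storage Gives Unconditionally Passive Splitting of Every Order for Nonlinear Port-Hamiltonian Systems with Resistive Ports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ordinary real splitting method of order three or more runs the damping backwards in time and can create energy. We show that this barrier disappears when the resistive ports are connected to auxiliary capacitors that are emptied after each step. We consider smooth nonlinear port-Hamiltonian systems with a radially unbounded Hamiltonian and a dissipation matrix $G(x)G(x)^T$, with $G$ smooth. For every $p$ we construct a composition of lossless flows, with fixed real coefficients, that has order $p$ and satisfies an exact discrete energy balance for every step size. For systems with $m\ge2$ resistive ports and a lossless part, the least number of scalar capacitors in such a method is exactly $m\lceil p/2\rceil$. If they may be emptied within a step, $p$ capacitors suffice for any $m$. The number of factors is not optimised.
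\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{port-Hamiltonian} model describes a physical system through components that store, exchange and dissipate energy \cite{vdsj}. Such a system is passive: its energy grows only through work done at its ports. Passivity gives bounds on the motion, survives interconnection and is the basis of stabilisation by damping. A numerical model should keep it.

Geometric integration \cite{hlw} offers two main ways to do so. Discrete gradient and Galerkin methods reproduce the energy balance at any order \cite{ch,hl,gkt}, but they require a coupled nonlinear solve for the whole system. Splitting methods advance one part at a time, which suits a model assembled from components.

Celledoni and H{\o}iseth \cite{ch} introduced a discrete energy balance and proved that splitting methods with nonnegative coefficients preserve passivity. They noted that this confines splitting to order two, since higher order forces negative coefficients \cite{sheng,gk}. Later work has passed order two under additional structure. M\"onch and Marheineke \cite{mm} use commutator corrections for linear systems, and Sch\"afers and G\"unther \cite{sg} build on these to obtain fourth order hierarchical schemes. The recent account \cite{mmbsg} describes the higher order schemes for dissipative systems as relying on commutators or special decompositions. It also reports schemes of orders four and six whose supplied and dissipated energies are only of second order. With positive coefficients, the usual double commutator correction cannot go beyond order four \cite{ahk}. Complex coefficients \cite{ccdv} leave the real state space on which the Hamiltonian is defined. We know of no earlier splitting methods of arbitrary order that are passive for all step sizes on nonlinear dissipative systems.

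In this paper we construct such methods. We assume smooth data, a radially unbounded Hamiltonian, and a dissipation matrix with a smooth factorisation $GG^T$. During a step, each resistor is replaced by a few capacitors. Every substep is then lossless and may run in either direction of time. At the end of the step the capacitors are emptied, and this is the only point at which energy is lost. Theorem~\ref{th:main} shows that every order $p$ can be reached in this way, together with the energy balance of \cite{ch}. Theorem~\ref{th:count} determines the number of capacitors needed when there are at least two ports and a lossless part.

Several ingredients have precedents. Lossless approximation of dissipative systems is studied in \cite{sdd}, and controllers that remove energy by resetting their state in \cite{bbch}. Ding, Li and Lin \cite{dll} simulate linear Lindblad equations to high order by evolving an enlarged system and discarding the added part. The link between splitting and controllability is developed in \cite{blm}. The Legendre matrix in Lemma~\ref{le:bath} comes from \cite{hippo}, and its decomposition into a normal and a low rank part from \cite{s4}. We use this matrix to build a finite lossless network that acts \emph{exactly} as a resistor on polynomial signals.

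Section~\ref{se:back} collects background. Section~\ref{se:main} constructs the methods and treats inputs, interconnection and optimality. Section~\ref{se:ex} gives two classes of examples, and Section~\ref{se:con} concludes. The reduction of the number of capacitors is proved in the Appendix.

\section{Background Theory}\label{se:back}

Throughout, smooth means $C^\infty$. The Hamiltonian $H:\R^d\to\R$ is smooth and radially unbounded, that is, $H(x)\to\infty$ as $|x|\to\infty$. We start from the lossless system
\begin{equation}\label{eq:open}
\dot x=f(x)+G(x)u,\qquad y=G(x)^T\nabla H(x),
\end{equation}
where $G$ has smooth columns $g_1,\dots,g_m$ and
\[
f=f_1+\dots+f_r,\qquad \nabla H^Tf_a=0,
\]
with smooth $f_a$. The usual case is $f_a=B_a(x)\nabla H$ with $B_a$ skew-symmetric.

\subsection{Passivity and Damping}

Closing the ports by $u=-y$ gives
\begin{equation}\label{eq:sys}
\dot x=f(x)-G(x)y(x),\qquad \dot H=-|y|^2 .
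\end{equation}
We call \eqref{eq:sys} a \emph{system of type $(r,m)$}, whatever its dimension $d$, and write $\varphi_t$ for its flow. This includes $\dot x=(B(x)-R(x))\nabla H$ whenever $R=GG^T$ with $G$ smooth, for instance when $R$ is constant and positive semidefinite, or smooth and positive definite. It also includes nondegenerate nonlinear damping laws.

\begin{lemma}\label{le:phi}
Let $\phi:\R^m\to\R^m$ be smooth, with $\phi(0)=0$, $y^T\phi(y)>0$ for $y\ne0$, and $\phi'(0)+\phi'(0)^T$ positive definite. Then \eqref{eq:open} with $u=-\phi(y)$ is a system of type $(r+1,m)$.
\end{lemma}
\begin{proof}
We write $\phi(y)=M(y)y$, where $M$ is smooth and has positive definite symmetric part. Near $0$ take $M=\int_0^1\phi'(ty)\,dt$. For $y\neq0$ take
\[
M=|y|^{-2}\big((y^T\phi)I+\phi y^T-y\phi^T\big).
\]
A partition of unity joins the two choices. Now $M=C^2+S$, with $C$ symmetric, $S$ skew-symmetric and both smooth. Add $f_{r+1}=-GSy$ to the lossless fields and replace $G$ by $GC$.
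\end{proof}

\subsection{Interconnection with Capacitors}

A unit capacitor has a scalar state $z_k$ and energy $z_k^2/2$. Connecting it to port $j$ gives
\begin{equation}\label{eq:K}
\dot x=z_k\,g_j(x),\qquad \dot z_k=-y_j(x).
\end{equation}
On $\R^d\times\R^s$ let $K_{jk}$ be the vector field \eqref{eq:K}, and let $F_a$ be the field $\dot x=f_a(x)$. Variables that are not displayed stay constant. All these fields conserve
\[
E(x,z)=H(x)+\tfrac12|z|^2 .
\]
The level sets of $E$ are compact, so the flows exist for all positive and negative times.

\subsection{Products of Flows}

Fix $p\ge1$ and finitely many letters $L_i$, each of weight $1$ or $2$ and each standing for a smooth vector field. A \emph{monomial} is a letter or an iterated bracket of letters. Its weight is the sum of the weights of its letters. Let $\fg$ be the free real Lie algebra on the letters, with all terms of weight greater than $2p$ set to zero. It is a group under the Baker--Campbell--Hausdorff product
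\[
W_1*W_2=W_1+W_2+\tfrac12[W_1,W_2]+\cdots .
\]
For $W\in\fg$, let $W^\eps$ be the vector field obtained by replacing each letter of weight $w$ by $\eps^w$ times its field. Let $\Phi(W)$ be the time-one flow of $W^\eps$. All error terms in this paper are uniform on compact sets of initial values. The following facts are classical.

\begin{lemma}\label{le:lie}
\begin{enumerate}
\item[(i)] $\Phi(W_2)\circ\Phi(W_1)=\Phi(W_1*W_2)+O(\eps^{2p+1})$.
\item[(ii)] Given $w_i\in L^1(0,1)$, there is $W\in\fg$, independent of the vector fields, such that the solution map of $\dot\xi=\sum_iw_i(t)L_i^\eps(\xi)$ over $[0,1]$ is $\Phi(W)+O(\eps^{2p+1})$.
\item[(iii)] Every $W\in\fg$ is a finite $*$-product of real multiples of letters.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the Baker--Campbell--Hausdorff formula for flows \cite[Ch.~III]{hlw}.

For (ii), iterate the integral equation until the weight exceeds $2p$. This gives the truncated series of iterated integrals of the $w_i$. The remainder is $O(\eps^{2p+1})$, because these integrals are bounded by products of $L^1$ norms. By Chen's theorem \cite{chen}, which extends to $L^1$ by continuity, the series is the exponential of a Lie series. Its truncation is $W$.

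For (iii), suppose a product agrees with $W$ in all weights below $k$. The discrepancy of weight $k$ is a sum of real multiples of monomials. Up to higher weight, each of these is a multiple of a letter or an iterated group commutator of such multiples. Append them to the product and continue with $k+1$.
\end{proof}

We also use Yoshida's construction \cite{yoshida}: a suitable composition of $3^{k-1}$ steps of a symmetric second order method has order $2k$, with real coefficients that depend only on $k$.

\section{Lossless Splitting and Discrete Passivity}\label{se:main}

\subsection{Discrete Energy Balance}

Let $h$ be the step size and put $\eps=\sqrt h$. We give $F_a$ weight $2$ and $K_{jk}$ weight $1$.

\begin{definition}\label{de:method}
A \emph{lossless splitting method} with $s$ capacitors is a finite list of factors. Each factor is the flow of some $F_a$ over a time $\alpha h$, or of some $K_{jk}$ over a time $\alpha\sqrt h$, with its own real constant $\alpha$. One step applies the factors to $(x_n,0)\in\R^d\times\R^s$, obtains $(x_{n+1},z)$, and discards $z$. The method has \emph{order $p$} if
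\[
x_{n+1}=\varphi_h(x_n)+O(h^{p+1})
\]
for every system of the given type $(r,m)$.
\end{definition}

Such a method is defined for every $h>0$. Conservation of $E$ gives
\begin{equation}\label{eq:loss}
H(x_{n+1})-H(x_n)=-\tfrac12|z|^2\le0 ,
\end{equation}
whatever the signs of the coefficients. The method also conserves every common first integral of the $f_a$ and $g_j$. The difficulty is to obtain the order.

One reduction will be used repeatedly. Replacing $\eps$ by $-\eps$ conjugates each factor by $z\mapsto-z$. Hence $x_{n+1}$ is smooth in $(\eps,x_n)$ and even in $\eps$, as is $\varphi_{\eps^2}(x_n)$. \emph{An error $O(\eps^{2p+1})$ in $x_{n+1}$ therefore already implies order $p$.}

\subsection{A Lossless Network That Acts as a Resistor}

Connect a port with output $w(t)$ to $p$ initially empty capacitors, with coupling strengths $v(t)\in\R^p$. The input returned to the port is $-\mathcal Vw$, where
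\begin{equation}\label{eq:V}
(\mathcal Vw)(t)=v(t)^T\int_0^tv(\tau)w(\tau)\,d\tau .
\end{equation}
A unit resistor would return $-w$. We choose $v$ so that the two agree on polynomials.

Let $P_0,\dots,P_{p-1}$ be the orthonormal Legendre polynomials on $[0,1]$. For $0\le i,k<p$ put
\[
\beta_i=P_i(1)=\sqrt{2i+1},\qquad
\Omega_{ik}=\tfrac12\operatorname{sgn}(i-k)\,\beta_i\beta_k .
\]
The matrix $\Omega$ is skew-symmetric, so $t^\Omega=\exp(\Omega\log t)$ is orthogonal. Define
\begin{equation}\label{eq:v}
v(t)=(2t)^{-1/2}\,t^{\Omega}\beta,\qquad 0<t\le1 .
\end{equation}

\begin{lemma}\label{le:bath}
The function $v$ is integrable, and $\|\mathcal Vw\|_\infty\le p^2\|w\|_\infty$ for continuous $w$ on $[0,1]$. If $w$ is a polynomial of degree less than $p$, then
\begin{equation}\label{eq:exact}
\mathcal Vw=w,\qquad \int_0^1v_iw\,dt=\sqrt2\int_0^1P_iw\,dt .
\end{equation}
\end{lemma}
\begin{proof}
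Since $|\beta|=p$, we have $|v(t)|=p/\sqrt{2t}$. This gives the first two claims.

Write $\frac12P_i(\sigma)+\sigma P_i'(\sigma)=\sum_kA_{ik}P_k(\sigma)$. The matrix $A$ is lower triangular, and
\[
A_{ik}+A_{ki}=\int_0^1(\sigma P_iP_k)'\,d\sigma=\beta_i\beta_k .
\]
Hence $A=\frac12\beta\beta^T+\Omega$. For a polynomial $w$ of degree less than $p$, put
\[
\gamma_i(t)=t^{-1/2}\int_0^tP_i(\tau/t)\,w(\tau)\,d\tau .
\]
Expanding $\sigma\mapsto w(t\sigma)$ in the $P_i$ and setting $\sigma=1$ gives $\beta^T\gamma(t)=t^{1/2}w(t)$. Differentiation then gives
\[
\dot\gamma=t^{-1/2}\beta w-t^{-1}A\gamma
=\tfrac12t^{-1/2}\beta w-t^{-1}\Omega\gamma .
\]
Thus $\frac{d}{dt}(\sqrt2\,t^\Omega\gamma)=vw$. As $\gamma(t)\to0$ for $t\to0$, we obtain
\[
\int_0^tv(\tau)w(\tau)\,d\tau=\sqrt2\,t^\Omega\gamma(t).
\]
Multiplication by $v(t)^T$ yields $\mathcal Vw=t^{-1/2}\beta^T\gamma=w$. Setting $t=1$ yields the second identity.
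\end{proof}

The coupling is singular at $t=0$ because the capacitors start empty. Its integrability is all that Lemma~\ref{le:lie} requires.

\subsection{Methods of Every Order}

Let $c_l$ and $b_l>0$, $l=1,\dots,p$, be the nodes and weights of the $p$-point Gauss rule on $[0,1]$.

\begin{theorem}\label{th:main}
For every $p\ge1$ and every type $(r,m)$ there is a lossless splitting method of order $p$ with $mp$ capacitors and at most $C_p(r+m)$ factors, where $C_p$ depends only on $p$. It provides outputs
\[
y_{nl}=y(\varphi_{c_lh}(x_n))+O(h^p),\qquad l=1,\dots,p,
\]
such that, for every $h>0$ and every $x_n$,
\begin{equation}\label{eq:deb}
H(x_{n+1})-H(x_n)=-h\sum_{l=1}^pb_l|y_{nl}|^2 .
\end{equation}
\end{theorem}
\begin{proof}
Group the capacitors into vectors $z^{(0)},\dots,z^{(p-1)}\in\R^m$. Put $F=\sum_aF_a$, and let $K^{(i)}$ be the field
\[
\dot x=G(x)z^{(i)},\qquad \dot z^{(i)}=-y(x).
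\]
It is a sum of $m$ fields of the form \eqref{eq:K}.

\emph{Step 1: a time-dependent lossless model.} Start from $(x_n,0)$ and follow
\begin{equation}\label{eq:model}
hF+\eps\sum_{i=0}^{p-1}v_i(t)K^{(i)},\qquad 0\le t\le1 .
\end{equation}
Call the $x$-component $X(t)$. Then
\begin{align}
z^{(i)}(t)&=-\eps\int_0^tv_i(\tau)\,y(X(\tau))\,d\tau,\label{eq:z}\\
\dot X&=hf(X)-hG(X)\,\mathcal V[y(X)],\label{eq:X}
\end{align}
with $\mathcal V$ applied componentwise. Put $\bar X(t)=\varphi_{ht}(x_n)$. Both $X$ and $\bar X$ stay in the compact set $\{H\le H(x_n)\}$.

Let $w$ be the Taylor polynomial of $y(\bar X(t))$ of degree $p-1$ at $t=0$. Its coefficient of $t^k$ is $O(h^k)$, and $\|y(\bar X)-w\|_\infty=O(h^p)$. By Lemma~\ref{le:bath},
\[
\mathcal V[y(\bar X)]-y(\bar X)=(\mathcal V-I)[y(\bar X)-w]=O(h^p).
\]
So $\bar X$ satisfies \eqref{eq:X} with a defect $O(h^{p+1})$. Subtract the two equations and integrate. The bound on $\mathcal V$ and the local Lipschitz bounds on $f$, $G$ and $y$ give
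\[
\|X-\bar X\|_\infty\le Ch\|X-\bar X\|_\infty+Ch^{p+1}.
\]
Therefore $\|X-\bar X\|_\infty=O(h^{p+1})$. From \eqref{eq:z} and \eqref{eq:exact} we also get
\begin{equation}\label{eq:zend}
z^{(i)}(1)=-\sqrt{2h}\int_0^1P_iw\,dt+O(\eps^{2p+1}).
\end{equation}
Since $P_i$ is orthogonal to polynomials of lower degree,
\begin{equation}\label{eq:small}
z^{(i)}(1)=O(\eps^{2i+1}).
\end{equation}

\emph{Step 2: a finite product.} Apply Lemma~\ref{le:lie} to the $p+1$ letters $F,K^{(0)},\dots,K^{(p-1)}$. By (ii), the solution map of \eqref{eq:model} is $\Phi(W)+O(\eps^{2p+1})$ for an element $W$ depending only on $p$. By (iii) and (i), it agrees to the same accuracy with a finite product of flows of $hF$ and $\eps K^{(i)}$. The length and coefficients of this product depend only on $p$.

Replace each flow by the Yoshida composition of order $2p$ of the Strang splitting into its $r$ or $m$ summands. This adds an error $O(\eps^{2p+1})$ and uses at most $2\cdot3^{p-1}\max(r,m)$ factors per flow. The result is a lossless splitting method with
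\[
(x_{n+1},z)=(X(1),z(1))+O(\eps^{2p+1}).
\]
By evenness in $\eps$, it has order $p$.

\emph{Step 3: the outputs.} From the final capacitor values form
\[
\hat y(t)=-(2h)^{-1/2}\sum_{i=0}^{p-1}z^{(i)}P_i(t),\qquad y_{nl}=\hat y(c_l).
\]
By \eqref{eq:zend}, $\hat y=w+O(h^p)$, which gives the stated accuracy. The Gauss rule integrates $|\hat y|^2$ exactly, so
\[
\tfrac12|z|^2=h\int_0^1|\hat y|^2dt=h\sum_lb_l|y_{nl}|^2 .
\]
Now \eqref{eq:deb} follows from \eqref{eq:loss}.
\end{proof}

Equation \eqref{eq:deb} is the discrete energy balance of \cite{ch}, with inputs $u_{nl}=-y_{nl}$. The proof is constructive. Each $v_i$ is a linear combination of powers of $t$ whose exponents have real part $-1/2$, so the iterated integrals defining $W$ are elementary.

\begin{remark}
Let $H$ be positive definite. Suppose, as in the splitting theorem of \cite{ch}, that the damped subsystem is observable, in the sense that $\dot x=f_r-Gy$ has no nonzero solution with $y=0$ on a time interval. Append the flow of this subsystem over the time $h^{p+1}$ to each step. The order is still $p$, and the resulting continuous map decreases $H$ strictly outside the origin. The origin is then globally asymptotically stable for every $h>0$.
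\end{remark}

\subsection{Inputs and Interconnection}

We first add an external port.

\begin{corollary}\label{co:input}
Add a term $G_e(x)u_e(t)$ to the differential equation \eqref{eq:sys}, with $G_e$ and $u_e$ smooth, and put $y_e=G_e^T\nabla H$. Assume that $G_e(x)c$ is a complete vector field for every constant $c$. With the flows of these fields as additional factors, there is a splitting method of order $p$ such that, for every $h>0$,
\begin{multline*}
H(x_{n+1})-H(x_n)\\
=h\sum_{l=1}^pb_l\,u_e(t_n+c_lh)^Ty^e_{nl}-h\sum_{l=1}^pb_l|y_{nl}|^2 .
\end{multline*}
Here $y^e_{nl}\to y_e(x_n)$ as $h\to0$. The two sums approximate the supplied and the dissipated energy with errors $O(h^{p+1})$.
\end{corollary}
\begin{proof}
Take $t_n=0$. Let $\tilde u(t)=\sum_{k<p}\tilde u_kt^k$ interpolate $u_e$ at the points $c_lh$. Its coefficients are bounded as $h\to0$, and $u_e-\tilde u=O(h^p)$ on $[0,h]$. Replacing $u_e$ by $\tilde u$ changes the solution by $O(h^{p+1})$.

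Adjoin to the state the constants $\tilde u_k$ and variables $t,\mu_0,\dots,\mu_{p-1}$ that start from zero. Add to the $F_a$ the field $\dot t=1$ and the field
\[
\dot x=G_e(x)\tilde u(t),\qquad \dot\mu_k=t^ky_e(x).
\]
The error estimates in Theorem~\ref{th:main} used the energy only to keep solutions in a compact set. For small $h$ this holds in any case, so the estimates apply here. In particular,
\[
\mu_k=\int_0^ht^ky_e(x(t))\,dt+O(h^{p+1})
\]
at the end of the step.

Every factor conserves $E-\sum_k\tilde u_k^T\mu_k$. Let $\tilde y$ be the polynomial of degree less than $p$ with $\int_0^ht^k\tilde y\,dt=\mu_k$ for $k<p$, and put $y^e_{nl}=\tilde y(c_lh)$. Then
\[
\sum_k\tilde u_k^T\mu_k=\int_0^h\tilde u^T\tilde y\,dt
=h\sum_lb_l\,u_e(c_lh)^Ty^e_{nl}.
\]
This proves the balance. The estimate for $\mu_k$ gives the accuracy of the supply, and Step 3 above gives that of the dissipation. Finally, $h^{-k-1}\mu_k\to y_e(x_n)/(k+1)$ for $k<p$, so $y^e_{nl}\to y_e(x_n)$.
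\end{proof}

The capacitors can also carry the interconnection between subsystems.

\begin{corollary}\label{co:net}
Let $M$ be a constant $m\times m$ matrix with $M+M^T$ positive semidefinite. For every $p$ there is a lossless splitting method with $mp+1$ capacitors that has local error $O(h^{p+1})$ for all systems \eqref{eq:open} closed by $u=-My$. Its coefficients depend only on $p$, $r$ and $M$.
\end{corollary}
\begin{proof}
Write $M=CC^T+S$, with $C$ square and $S$ skew-symmetric. Add a capacitor $z_0$. On $\{z_0=0\}$ the bracket $[K_{j0},K_{k0}]$ has $x$-component $y_kg_j-y_jg_k$ and zero $z_0$-component. Hence
\[
F_0=-\sum_{j<k}S_{jk}[K_{j0},K_{k0}]
\]
conserves $H+z_0^2/2$, is tangent to $\{z_0=0\}$, and equals $-GSy$ there.

Consider the system \eqref{eq:sys} in the variables $(x,z_0)$, with lossless field $F_0+\sum_{a\ge1}F_a$ and port matrix $GC$, extended by a zero row. On the invariant set $\{z_0=0\}$ it is the required closed loop. Take the element $W$ from the proof of Theorem~\ref{th:main}. Its letter $F$ now stands for a Lie element of weight two in the original $F_a$ and $K_{jk}$. Each $K^{(i)}$ stands for a linear combination of the original $K_{jk}$. Substitute these expressions in $W$ and apply Lemma~\ref{le:lie}(iii) and (i).
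\end{proof}

Suppose that $H$ is a sum of subsystem energies and that each $f_a$ and $g_j$ belongs to one subsystem. Then each factor in Corollary~\ref{co:net} involves one subsystem and at most one scalar capacitor. No two subsystems are ever solved together, and \eqref{eq:loss} holds for all $h$.

\subsection{The Number of Capacitors}

Ordinary splitting cannot achieve Theorem~\ref{th:main}. Its negative coefficients cause an actual loss of passivity.

\begin{proposition}\label{pr:ordinary}
Let a composition of flows of $f$ and $-Gy$, with real coefficients, satisfy the classical conditions for order three. Then it increases the energy of some damped harmonic oscillator for some initial state and step size.
\end{proposition}
\begin{proof}
Delete zero steps and merge adjacent steps of the same kind. By \cite{gk}, each of the two fields has a negative coefficient. Take $h=1$, $H=|x|^2/2$ on $\R^2$, $f=\omega(x_2,-x_1)^T$ and $G=\sqrt\kappa\,e_1$. Choose $\omega$ so that none of the rotations in the product has a zero entry.

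A damping step with coefficient $\alpha$ is $\operatorname{diag}(e^{-\alpha\kappa},1)$. As $\kappa\to\infty$, it tends to $e_2e_2^T$ if $\alpha>0$. If $\alpha<0$, it tends to $e_1e_1^T$ after division by $e^{|\alpha|\kappa}$. With these divisions the whole product has a nonzero limit. Its norm without them therefore tends to infinity.
\end{proof}

The next theorem says how much auxiliary storage is needed.

\begin{theorem}\label{th:count}
Let $p\ge1$ and $r\ge1$.
\begin{enumerate}
\item[(i)] A lossless splitting method of order $p$ for type $(r,m)$ has at least $m\lceil p/2\rceil$ capacitors.
\item[(ii)] If $m\ge2$, there is one with exactly $m\lceil p/2\rceil$ capacitors.
\item[(iii)] For every $m$, order $p$ is attained by a composition of $mp$ maps of the form in Definition~\ref{de:method}, each using $p$ capacitors. Thus $p$ scalar capacitors suffice if they may be emptied within a step.
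\end{enumerate}
\end{theorem}
\begin{proof}
Parts (ii) and (iii) are proved in the Appendix. For (i), put $q=\lceil p/2\rceil$. On $\R^q$ take $H=|x|^2/2$, $G=e_1$, $f_1=Jx$ and $f_a=0$ for $a>1$. Here $J$ is skew-symmetric and tridiagonal, with all subdiagonal entries equal to one. Form the direct sum of $m$ copies of this system.

By the tridiagonal structure, the linear map $x\mapsto(y(0),\dots,y^{(q-1)}(0))$ is invertible on $\R^{mq}$. For $|x|=1$ we have
\[
y(ht)=\sum_{k<q}\frac{h^kt^k}{k!}\,y^{(k)}(0)+O(h^q).
\]
All norms on polynomials of degree less than $q$ are equivalent. For small $h$, the norm of this function in $L^2(0,1)$ is therefore at least $ch^{q-1}$, with $c>0$ independent of $x$. Hence
\begin{equation}\label{eq:lower}
H(x)-H(\varphi_h(x))\ge c^2h^{2q-1}\ge c^2h^p .
\end{equation}

All factors of the method are linear for this system, so the final $z\in\R^s$ is linear in $x$. If $s<mq$, then for each $h$ some unit vector $x$ gives $z=0$. By \eqref{eq:loss}, the method loses no energy from this state. Together with \eqref{eq:lower}, this contradicts a local error $O(h^{p+1})$ on the unit sphere.
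\end{proof}

\begin{remark}
The condition $m\ge2$ in (ii) cannot simply be dropped. For $\dot x=-x$ with $f=0$, $G=1$ and one capacitor, every method gives $x_{n+1}=\cos(\alpha\sqrt h)\,x_n$ for some $\alpha$. This is never of order two.
\end{remark}

\section{Examples}\label{se:ex}

The factors need not be computed exactly. Each may be replaced by a map that conserves $E$ and differs from it by $O(\eps^{2p+2})$. This keeps \eqref{eq:loss}. It also keeps the order, because the exact factors are locally Lipschitz, uniformly for small $\eps$.

\subsection{Quadratic Energy}

Let $H=|x|^2/2$ and $f=B(x)x$, with $B$ smooth and skew-symmetric, and let $G(x)$ be any smooth matrix. Every positive definite quadratic Hamiltonian takes this form after a linear change of variables. The damped rigid body, written in angular velocities, is an example.

Split $f$ into the fields $B_{ik}(x)(x_k\partial_{x_i}-x_i\partial_{x_k})$, $i<k$. Similarly,
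\[
K_{jk}=\sum_iG_{ij}(x)\,(z_k\partial_{x_i}-x_i\partial_{z_k}),
\]
and we replace its flow by a Yoshida composition of order $2p+2$ of the flows of the summands. Each remaining flow is a rotation in a coordinate plane, through an angle that solves a scalar differential equation. Compute the angle by one step of an explicit Runge--Kutta method of order $2p+1$. The rotation conserves $E$ whatever the error in the angle.

We obtain a \emph{fully explicit} method of order $p$ that satisfies \eqref{eq:deb} for every step size.

\subsection{General Energy and Constant Structure}

Consider $\dot x=(B-R)\nabla H(x)$, with $B$ constant and skew-symmetric and $R$ constant, symmetric and positive semidefinite. This includes gradient flows of nonconvex, radially unbounded energies. Apply Corollary~\ref{co:net} with $r=0$, $G=I$ and $M=R-B$. Every factor then has the form $\dot x_j=z_k$, $\dot z_k=-\partial_jH(x)$.

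The discrete gradient step of length $\theta$ for this field is
\[
x^+=x+\delta e_j,\quad \delta=\tfrac\theta2(z_k+z_k^+),\quad
z_k^+=z_k-\theta D(\delta),
\]
where $D(\delta)=(H(x+\delta e_j)-H(x))/\delta$, extended smoothly to $\delta=0$. It conserves $E$ and reduces to the scalar equation
\[
\delta-\theta z_k+\tfrac12\theta^2D(\delta)=0 .
\]
Since $H$ is bounded below, the left side tends to $\pm\infty$ as $\delta\to\pm\infty$. A root thus exists for every real $\theta$. Choose one of least modulus. For small $\theta$ this is the smooth branch given by the implicit function theorem, and the step is symmetric and of second order. Yoshida composition raises its order to $2p+2$.

The resulting method changes one coordinate of $x$ at a time, in the manner of Itoh and Abe \cite{ia}, and solves only scalar equations. It has order $p$, is solvable for every $h$, and satisfies $H(x_{n+1})\le H(x_n)$.

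\section{Conclusion}\label{se:con}

For smooth port-Hamiltonian systems with radially unbounded energy and smoothly factorised dissipation, passivity at every step size places no limit on the order of splitting, once auxiliary storage is allowed. The methods use real coefficients and lossless flows, and they satisfy an exact discrete energy balance. For $m\ge2$ ports and a lossless part, order $p$ requires exactly $m\lceil p/2\rceil$ capacitors when these are emptied once per step.

We make no claim about efficiency. The construction gives long products, and its error constants depend on derivatives of the data, so accuracy is not asserted uniformly in stiff limits. Finding short products of orders three to six, and the least number of capacitors for a single port, remain open.

\appendix[Reducing the Number of Capacitors]

We prove parts (ii) and (iii) of Theorem~\ref{th:count}. Let $\fg$ be the truncated free Lie algebra on the letters $F_a$ and $K_{jk}$, where the \emph{capacitor index} $k$ runs through a finite set. Let $\fn$ be the span of the homogeneous elements whose vector field vanishes on $\{z=0\}$ for every system of type $(r,m)$. If $W_0\in\fn$, then $\Phi(W_0)(x,0)=(x,0)$.

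For a monomial $U$, let $\operatorname{odd}(U)$ be the set of capacitor indices that occur in $U$ an odd number of times.

\begin{lemma}\label{le:parity}
Let $U$ be a monomial of weight at most $2p$.
\begin{enumerate}
\item[(a)] If $\operatorname{odd}(U)$ is empty, then $U(x,0)$ has only an $x$-component. If $\operatorname{odd}(U)=\{k\}$, it has only a $z_k$-component. In all other cases $U\in\fn$.
\item[(b)] In the first two cases, $U$ contains at most $p$ distinct capacitor indices. If $U'$ is obtained by a permutation of the capacitor indices that fixes $\operatorname{odd}(U)$, then $U-U'\in\fn$.
\end{enumerate}
\end{lemma}
\begin{proof}
The reflection $z_k\mapsto-z_k$ changes the sign of each $K_{jk}$ and preserves the other letters. It fixes the point $(x,0)$. If $k\notin\operatorname{odd}(U)$, it therefore fixes the vector $U(x,0)$, whose $z_k$-component must vanish. If $k\in\operatorname{odd}(U)$, it reverses this vector, so all other components vanish. This proves (a).

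In the first two cases, a monomial with $l$ distinct indices has weight at least $2l-1$, so $l\le p$. Permuting the indices permutes the $z$-components of $U(x,0)$. By (a), a permutation fixing $\operatorname{odd}(U)$ leaves this vector unchanged.
\end{proof}

\begin{lemma}\label{le:factor}
Let a graded subalgebra of $\fg$ be the sum of graded subspaces $\fh_0,\dots,\fh_N$. Then each of its elements can be written as $W_0*\dots*W_N$ with $W_i\in\fh_i$.
\end{lemma}
\begin{proof}
Suppose the product is correct in all weights below $k$. Split the discrepancy of weight $k$ among the $\fh_i$, and add the pieces to the corresponding $W_i$. The product changes by their sum, up to terms of higher weight. Induction on $k$ completes the proof.
\end{proof}

Let $W$ be the element from the proof of Theorem~\ref{th:main}, with $F$ and $K^{(i)}$ expanded into their summands. The $x$-component of $\Phi(W)(x,0)$ is $\varphi_h(x)+O(\eps^{2p+1})$, and its $z$-components obey \eqref{eq:small}.

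\begin{proof}[Proof of Theorem~\ref{th:count}(ii)]
Put $q=\lceil p/2\rceil$ and $s=mq$. Since $m\ge2$, we have $s\ge p$. Number the $mp$ capacitors so that the first $s$ are the entries of $z^{(0)},\dots,z^{(q-1)}$. Call the others \emph{surplus}. By \eqref{eq:small}, the surplus components of $\Phi(W)(x,0)$ are $O(\eps^{p+1})$.

Let $\fh$ be spanned by the monomials with $\operatorname{odd}(U)=\{k\}$ for some $k>s$. On $\{z=0\}$, its elements have only surplus components. Let $\fh_1$ be a graded complement of $\fh\cap\fn$ in $\fh$. Let $\fh_2$ be the subalgebra generated by the $F_a$ and the $K_{jk}$ with $k\le s$.

By Lemma~\ref{le:parity} and $s\ge p$, a monomial that lies neither in $\fn$ nor in $\fh$ can be relabelled into $\fh_2$, modulo $\fn$. Thus $\fg=\fn+\fh_1+\fh_2$. Lemma~\ref{le:factor} gives $W=W_0*W_1*W_2$ with factors in these three spaces. Consequently
\begin{equation}\label{eq:two}
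\Phi(W)(x,0)=\Phi(W_2)\big(\Phi(W_1)(x,0)\big)+O(\eps^{2p+1}).
\end{equation}
The map $\Phi(W_2)$ does not change the surplus variables, and its other components do not depend on them. So the surplus components of $\Phi(W_1)(x,0)$ are $O(\eps^{p+1})$ for every system.

Suppose the lowest nonzero homogeneous part $U$ of $W_1$ had weight $l\le p$. We have
\[
\Phi(W_1)(x,0)=(x,0)+\eps^lU(x,0)+O(\eps^{l+1}),
\]
and $U(x,0)$ has only surplus components. It must therefore vanish for every system. This gives $U\in\fh_1\cap\fn=\{0\}$, a contradiction. Hence all terms of $W_1$ have weight at least $p+1$, and
\[
\Phi(W_1)(x,0)=(x,0)+W_1^\eps(x,0)+O(\eps^{2p+2}).
\]
The middle term has only surplus components. By \eqref{eq:two}, the $x$-component of $\Phi(W_2)(x,0)$ is then $\varphi_h(x)+O(\eps^{2p+1})$. Lemma~\ref{le:lie}, applied in $\fh_2$, turns $W_2$ into a lossless splitting method with $s$ capacitors. By evenness in $\eps$, it has order $p$.
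\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:count}(iii)]
Add $p-1$ \emph{working} capacitors to the $mp$ original ones. Let $\fg'$ be spanned by the monomials in which every working index occurs an even number of times. This is a graded subalgebra containing $W$.

For $1\le k\le mp$, let $\fh_k$ be spanned by those monomials of $\fg'$ that use only the index $k$ and working indices. By Lemma~\ref{le:parity}, a monomial of $\fg'$ with $\operatorname{odd}(U)=\{k\}$ can be relabelled into $\fh_k$, modulo $\fn$. One with $\operatorname{odd}(U)$ empty can be relabelled into $\fh_1$. All others lie in $\fn$. Hence
\[
\fg'=(\fn\cap\fg')+\fh_1+\dots+\fh_{mp},
\]
and Lemma~\ref{le:factor} gives $W_k\in\fh_k$ with
\[
\Phi(W)(x,0)=\Phi(W_{mp})\circ\dots\circ\Phi(W_1)(x,0)+O(\eps^{2p+1}).
\]

Each field $W_k^\eps$ is invariant under reflection of any working variable. Its flow therefore keeps the working variables at zero. The variable $z_k$ is zero before the $k$th map and is not used after it. The $x$-component of the product is thus the composition of the maps
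\[
x\mapsto\text{the $x$-component of }\Phi(W_k)(x,0),
\]
each of which involves only $p$ capacitors. By Lemma~\ref{le:lie}, each agrees up to $O(\eps^{2p+1})$ with a lossless splitting map using $p$ capacitors. The composition of these maps is even in $\eps$, and so has order $p$.
\end{proof}

\end{document}
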